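\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Note on a Short Convergence Proof for Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence rates of Muon stated by \citet{li2025note}. We view the momentum as a weighted mini-batch of recent gradients. It is then close to the true gradient along the whole of the next step, and the mean value theorem finishes the argument. No descent lemma, dual norm or recursion for the momentum error is needed. Our constants depend on the matrix dimension, and we show that they must: with dimension-free constants the original statement is false.
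\end{abstract}

\section{Introduction}
Muon \citep{jordan2024muon} trains the weight matrices of a neural network by stepping along an orthogonalized momentum. We study it on the problem
\begin{equation}
    \min_{X\in\RR^{m\times n}} f(X)=\E_\xi[F(X,\xi)],\qquad m\geq n,
\end{equation}
in the heavy-ball form, with step size $\eta>0$, batch size $b$ and momentum parameter $\beta=1-\alpha\in[0,1)$:
\begin{equation}\label{eq:muon}
\begin{aligned}
& G_t \leftarrow \frac1b\sum_{i=1}^{b}\nabla F(X_t,\xi_{t,i}),\\
& B_t \leftarrow \beta B_{t-1}+\alpha G_t\qquad (B_1=G_1),\\
& O_t \leftarrow U_tV_t^\top,\quad\text{where $B_t=U_tS_tV_t^\top$ is the compact SVD},\\
& X_{t+1}\leftarrow X_t-\eta O_t.
\end{aligned}
\end{equation}
We set $O_t=0$ if $B_t=0$. Throughout, $\|\cdot\|$ is the Frobenius norm and $\langle X,Y\rangle=\tr(X^\top Y)$.

Let $L$ be the smoothness constant, $\sigma^2$ the variance bound and $R=f(X_1)-\inf f$. The main result of \citet[Theorem 2.1]{li2025note} bounds $\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|$ by
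\begin{equation}\label{eq:claim}
    \mathcal O\left(\frac{\sqrt{nRL}}{\sqrt T}+\frac{\sigma^2}{\sqrt{RLT}}+\frac{\sqrt\sigma(RL)^{1/4}}{T^{1/4}}\right)
    \qquad\text{and}\qquad
    \mathcal O\left(\frac{\sqrt{nRL}}{\sqrt T}+\frac{\sigma}{T^{3/2}}+\frac{\sigma}{\sqrt T}\right),
\end{equation}
the first for $b=1$ and a tuned $\beta$, the second for $b=T$ and a constant $\beta$. In Section~\ref{sec:upper} we prove both bounds, under the same assumptions and with the same parameters, with explicit constants that depend on $n$ in the terms containing $\sigma$. We do not prove them with constants independent of $n$, because that reading of \eqref{eq:claim} is false, as Section~\ref{sec:lower} shows. (The original proof uses $\|S_t^{-1}\|_2\leq1/\|S_t\|_2$ for the spectral norm, which fails unless the singular values in $S_t$ are all equal.)

The corrected rates are known, and our contribution to them is the proof. The closest results are \citet[Theorem 4.1]{shen2025convergence} and \citet[Theorem 2]{kovalev2025understanding}; see also \citet{pethick2025training}. These analyses extend that of \citet{cutkosky2020momentum}. They combine the descent lemma, the duality between the spectral and nuclear norms, and a separate bound on $B_t-\nabla f(X_t)$ derived from a recursion. The simplified analysis of \citet{nagashima2026improved} has the same three parts, and its noise term does not vanish for $b=1$. We replace the three parts by one estimate and one chain of inequalities, in which each assumption is used once.

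\section{Convergence of Muon via the mean value theorem}\label{sec:upper}

We assume that $0<R<\infty$, that the samples $\xi_{t,i}$ are independent copies of $\xi$, and that for all $X,Y$,
\begin{gather}
    \|\nabla f(X)-\nabla f(Y)\|\leq L\|X-Y\|,\label{eq:smooth}\\
    \E\nabla F(X,\xi)=\nabla f(X),\qquad \E\|\nabla F(X,\xi)-\nabla f(X)\|^2\leq\sigma^2.\label{eq:variance}
\end{gather}

Two facts can be read off from \eqref{eq:muon}. First, $B_t$ has at most $n$ singular values, and their sum is at least their Euclidean norm, so
\begin{equation}\label{eq:polar}
    \|O_t\|\leq\sqrt n,\qquad \langle B_t,O_t\rangle=\tr S_t\geq\|B_t\|.
\end{equation}
Second, $B_t$ is a weighted average of the past mini-batch gradients. For fixed $t$,
\begin{equation}\label{eq:weights}
    B_t=\sum_{s=1}^tw_sG_s,\qquad w_1=\beta^{t-1},\quad w_s=\alpha\beta^{t-s}\ \ (s\geq2),\qquad w_1+\dots+w_r=\beta^{t-r}\ \ (1\leq r\leq t).
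\end{equation}

The whole analysis is contained in the next lemma. Its balance between staleness and noise is due to \citet{cutkosky2020momentum}, and comparing each stored gradient directly with the current one is a device used by \citet{defossez2022simple}. Expressing the decrease of $f$ through a gradient inside the step is familiar from nonsmooth optimization \citep{zhang2020complexity,cutkosky2023optimal}. There the algorithm samples the intermediate point, whereas here it appears only in the proof.

\begin{lemma}\label{lem:main}
For all $\eta>0$, $\alpha\in(0,1]$ and $b\geq1$, the iterates of \eqref{eq:muon} satisfy
\begin{equation}\label{eq:main}
    \frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|\leq\frac{R}{\eta T}+\frac{2nL\eta}{\alpha}+\frac{2\sqrt n\,\sigma}{\sqrt b}\left(\sqrt\alpha+\frac1{\alpha T}\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and let $N_t=\sum_sw_s(G_s-\nabla f(X_s))$. Any point $Y$ of the segment $[X_t,X_{t+1}]$ lies within $(t+1-s)\eta\sqrt n$ of $X_s$, and $\sum_sw_s(t+1-s)=\sum_{r=1}^t\beta^{t-r}\leq1/\alpha$. Hence, on the whole segment,
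\begin{equation}\label{eq:ball}
    \|B_t-\nabla f(Y)\|\leq\|N_t\|+\sum_sw_s\|\nabla f(X_s)-\nabla f(Y)\|\leq\|N_t\|+\frac{L\eta\sqrt n}{\alpha}=:\varepsilon_t.
\end{equation}
By the mean value theorem, $f(X_t)-f(X_{t+1})=\eta\langle\nabla f(Y_t),O_t\rangle$ for some $Y_t$ on the segment. Applying \eqref{eq:ball} at $X_t$ and at $Y_t$, together with \eqref{eq:polar}, gives
\begin{equation}\label{eq:chain}
    \|\nabla f(X_t)\|-\varepsilon_t\leq\|B_t\|\leq\langle B_t,O_t\rangle\leq\frac{f(X_t)-f(X_{t+1})}{\eta}+\sqrt n\,\varepsilon_t.
\end{equation}
Summing over $t$ yields $\sum_t\|\nabla f(X_t)\|\leq R/\eta+2\sqrt n\sum_t\varepsilon_t$. Finally, the sampling errors are martingale differences, hence orthogonal, and $w_s\leq\alpha$ for $s\geq2$. Therefore
\begin{equation*}
    \E\|N_t\|\leq\frac{\sigma}{\sqrt b}\Big(\sum_sw_s^2\Big)^{1/2}\leq\frac{\sigma}{\sqrt b}\big(\sqrt\alpha+\beta^{t-1}\big),
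\end{equation*}
and \eqref{eq:main} follows from $\sum_t\beta^{t-1}\leq1/\alpha$.
\end{proof}

It remains to substitute the parameters of \citet{li2025note}.

\begin{theorem}\label{thm:main}
Run \eqref{eq:muon} with $\eta=\sqrt{\frac{4R}{(10/\alpha+2n)TL}}$. If $b=1$ and $\alpha=\min\big(\frac{\sqrt{RL}}{\sigma\sqrt T},1\big)$, then
\begin{equation}\label{eq:rate1}
    \frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|\leq9\,\frac{\sqrt{nRL}}{\sqrt T}+2\sqrt n\,\frac{\sigma^2}{\sqrt{RLT}}+6n\,\frac{\sqrt\sigma(RL)^{1/4}}{T^{1/4}}.
\end{equation}
If $b=T$ and $\beta\in[0,1)$ is arbitrary, then
\begin{equation}\label{eq:rate2}
    \frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|\leq\frac5\alpha\,\frac{\sqrt{nRL}}{\sqrt T}+\frac{2\sqrt n}{\alpha}\,\frac{\sigma}{T^{3/2}}+2\sqrt n\,\frac{\sigma}{\sqrt T}.
\end{equation}
With the step size $\eta=\sqrt{\alpha R/(nTL)}$ instead, \eqref{eq:rate1} holds with $5\sqrt n$ in place of $6n$.
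\end{theorem}

\begin{proof}
Let $a=\sqrt{RL/T}$ and $q=\sqrt{(5/\alpha+n)/2}$. The first two terms of \eqref{eq:main} add up to
\begin{equation*}
    D=aq+\frac{2na}{\alpha q}.
\end{equation*}
Since $\sqrt{n/2}\leq q\leq\sqrt{3n/\alpha}$, we have $D\leq5\sqrt n\,a/\alpha$. This gives \eqref{eq:rate2}. It also gives \eqref{eq:rate1} when $\alpha=1$, because then $\sigma\leq a$ and the last term of \eqref{eq:main} is at most $4\sqrt n\,a$.

Otherwise $\alpha=a/\sigma$, so $a/\sqrt\alpha=\sigma\sqrt\alpha=\sqrt{a\sigma}$ and $\sigma/(\alpha T)=\sigma^2/\sqrt{RLT}$. Since $1/\sqrt\alpha\leq q\leq\sqrt n+2/\sqrt\alpha$, we have $D\leq\sqrt n\,a+4n\sqrt{a\sigma}$, and \eqref{eq:rate1} follows. For the alternative step size, the first two terms add up to $3\sqrt n\,a/\sqrt\alpha$, and the same two cases apply.
\end{proof}

\begin{remark}
The nuclear norm comes at no extra cost. By \eqref{eq:ball}, $\|\nabla f(X_t)\|_*-\sqrt n\,\varepsilon_t\leq\|B_t\|_*=\langle B_t,O_t\rangle$, which can replace the first two inequalities of \eqref{eq:chain}. So Lemma~\ref{lem:main} and Theorem~\ref{thm:main} hold unchanged for $\|\nabla f(X_t)\|_*$, the quantity bounded by \citet{shen2025convergence}.
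\end{remark}

\begin{remark}
The initialization $B_1=G_1$ is the one used in the proof of \citet{li2025note}, but $B_0=0$ works too. Rescaling $B_t$ by a positive number does not change $O_t$, so we may use the weights $w_s=\alpha\beta^{t-s}/(1-\beta^t)$. They sum to one, $w_1+\dots+w_r\leq\beta^{t-r}$, and $\sum_sw_s^2\leq w_t\leq\alpha+1/t$. As $\frac1T\sum_tt^{-1/2}\leq2/\sqrt T\leq\sqrt\alpha+1/(\alpha T)$, the same proof gives \eqref{eq:main} with its last term doubled.
\end{remark}

\section{Necessity of the dimension factor}\label{sec:lower}

We now show that the constants in \eqref{eq:claim} must grow with $n$. Nothing in Section~\ref{sec:upper} depends on this section. The example uses rare, large noise to give a coordinate the wrong sign most of the time, as in \citet[Counterexample 1]{karimireddy2019error}. We do this in many small coordinates at once, so that together they cancel the progress made in one large coordinate. Lower bounds for the nuclear norm of the gradient are given by \citet{hubler2026free} and \citet{tao2026muon}; here we need one for the smaller Frobenius norm.

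We use the following case of the inequality of \citet{hoeffding1963}: a sum of $k$ independent $\{0,1\}$-valued random variables exceeds its mean by $\delta k$ or more with probability at most $e^{-2\delta^2k}$, for every $\delta>0$.

\begin{theorem}\label{thm:lower}
Let $m=n=k+1\geq5$, $\alpha\in(0,1]$ and $b\geq1$. There is a convex problem satisfying \eqref{eq:smooth} and \eqref{eq:variance} with $R=1/2$, $L=2$ and $\sigma^2=640b/(\alpha k)$ on which, for all $\eta>0$ and $T\geq1$, the iterates of \eqref{eq:muon} satisfy
\begin{equation*}
    \frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|\geq1-Te^{-k/200}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $A=\diag(1,\frac2k,\dots,\frac2k)$, $\phi(u)=u+\frac12\min(u,0)^2$ and $p=\alpha/(40b)$. Let $\xi=(\xi^1,\dots,\xi^k)$ have independent Bernoulli$(p)$ entries. Start from $X_1=0$, with
\begin{equation*}
    f(X)=\phi(\langle A,X\rangle),\qquad F(X,\xi)=f(X)+\frac4k\sum_{j=1}^k\Big(\frac{\xi^j}{p}-1\Big)X_{j+1,j+1}.
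\end{equation*}
Then $R=1/2$, the gradient is Lipschitz with constant $\|A\|^2=1+4/k\leq2$, and the variance is at most $16/(kp)=\sigma^2$. On the half-space $H=\{X:\langle A,X\rangle\geq0\}$ we have $\nabla f=A$, whose norm is at least $1$. It thus suffices to show that $X_1,\dots,X_T\in H$ with probability at least $1-Te^{-k/200}$.

With the weights \eqref{eq:weights}, put $Z_{t,j}=\frac1b\sum_{s,i}w_s\xi_{s,i}^j$, and call $j$ \emph{positive} at time $t$ if $Z_{t,j}\geq p/2$. Let $\ell=\lceil3/\alpha\rceil\leq4/\alpha$. The probability that some $\xi^j_{s,i}$ with $t-\ell<s\leq t$ is nonzero is at most $\ell bp\leq1/10$. The part of $Z_{t,j}$ with $s\leq t-\ell$ has mean at most $\beta^\ell p\leq e^{-3}p$. By Markov's inequality,
\begin{equation*}
    \PP(Z_{t,j}\geq p/2)\leq\frac1{10}+2e^{-3}<\frac15.
\end{equation*}
For fixed $t$ the $Z_{t,j}$ are independent. By Hoeffding's inequality with $\delta=1/20$ and a union bound, with probability at least $1-Te^{-k/200}$ there are at most $k/4$ positive indices at every time $t\leq T$.

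On this event we argue by induction, starting from $X_1\in H$. If $X_1,\dots,X_t\in H$, then $B_t$ is diagonal, with entries $1$ and $\frac2k(2Z_{t,j}/p-1)$ for $j=1,\dots,k$. The matrix $O_t$ is diagonal with the signs of these entries, so
\begin{equation*}
    \langle A,O_t\rangle\leq1+\frac2k\Big(\frac k4-\frac{3k}4\Big)=0.
\end{equation*}
Hence $X_{t+1}=X_t-\eta O_t\in H$.
\end{proof}

To compare with \eqref{eq:claim}, take $T=k^2$ and let $k\to\infty$, so that the lower bound tends to $1$. For the first claim take $b=1$ and $\alpha=1/(640k)$. Then $\sigma=640$, and $\alpha$ is exactly the prescribed value $\sqrt{RL}/(\sigma\sqrt T)$. For the second take $b=T$ and any fixed $\beta$, so that $\sigma^2=640k/\alpha$. In both cases the bracket in \eqref{eq:claim} is $\mathcal O(n^{-1/2})$. The hidden constant must therefore be at least of order $\sqrt n$, whatever the step size.

\begin{remark}
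In these examples the first two terms of \eqref{eq:rate1} and of \eqref{eq:rate2} tend to zero. The factor $\sqrt n$ on the last term is thus optimal in \eqref{eq:rate2}, and in \eqref{eq:rate1} with the alternative step size. For \eqref{eq:rate1} with the original step size, the best factor lies between the orders $\sqrt n$ and $n$; we do not determine it here.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020momentum}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{International Conference on Machine Learning}, pages 2260--2268, 2020.

\bibitem[Cutkosky et~al.(2023)]{cutkosky2023optimal}
A.~Cutkosky, H.~Mehta, and F.~Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[D\'efossez et~al.(2022)]{defossez2022simple}
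A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[H\"ubler et~al.(2026)]{hubler2026free}
F.~H\"ubler, T.~Pethick, and S.~Sra.
Free heavy-tailed lunch for Muon: A theoretical justification of empirical success.
arXiv:2606.14560, 2026.

\bibitem[Jordan et~al.(2024)]{jordan2024muon}
K.~Jordan et~al.
Muon: An optimizer for hidden layers in neural networks.
\url{https://kellerjordan.github.io/posts/muon/}, 2024.

\bibitem[Karimireddy et~al.(2019)]{karimireddy2019error}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
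In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Kovalev(2025)]{kovalev2025understanding}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization.
arXiv:2503.12645, 2025.

\bibitem[Li and Hong(2025)]{li2025note}
J.~Li and M.~Hong.
A note on the convergence of Muon.
arXiv:2502.02900, 2025.

\bibitem[Nagashima and Iiduka(2026)]{nagashima2026improved}
S.~Nagashima and H.~Iiduka.
Improved convergence rates of Muon optimizer for nonconvex optimization.
arXiv:2601.19400, 2026.

\bibitem[Pethick et~al.(2025)]{pethick2025training}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs.
arXiv:2502.07529, 2025.

\bibitem[Shen et~al.(2025)]{shen2025convergence}
W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang.
On the convergence analysis of Muon.
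arXiv:2505.23737, 2025. Published in \emph{Transactions on Machine Learning Research}, 2026.

\bibitem[Tao et~al.(2026)]{tao2026muon}
H.~Tao, D.~Yu, D.~Zou, and L.~Zhang.
When and why Muon wins: A complexity-theoretic separation from SGD.
arXiv:2611.41906, 2026.

\bibitem[Zhang et~al.(2020)]{zhang2020complexity}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}

\end{document}
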